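# THE PRICE OF CALIBRATION IN THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Gaussian and Gamma bandits with unknown dispersion, the known optimality theorems for Thompson sampling (TS) stop at the probability-matching prior. We trace this boundary to calibration. We study samplers, Bayesian or not, that draw each arm's index from a distribution determined by that arm's rewards. Suppose that the sampler's quantiles are exact confidence bounds, its pessimism probabilities are summable, and TS is uniformly efficient. Then the regret coefficient strictly exceeds a finite Burnetas–Katehakis constant whenever a unique best arm dominates, up to a constant factor, some model law with mean below the runner-up's. Under regularity conditions on the model and sampler, including closure under exponential tilting, TS is asymptotically optimal if and only if the sampler *overcovers*: at every law and sample size, the far-tail ratio of actual to nominal miscoverage vanishes on logarithmic average. With two initial pulls per arm, we find the exact regret coefficients of the Gamma matching prior and the Gaussian reference prior. They are finite, and are optimal precisely when the best arms tie. Finally, in the Gaussian model, calibration error $\varepsilon$ costs a frozen-recovery time of order $1/\varepsilon$ for the best prior flat in the mean, but only $\log(1/\varepsilon)$ for the best sampler.

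## 1 INTRODUCTION

Thompson sampling (Thompson, 1933) uses one distribution both to describe uncertainty about an arm and to decide when to revisit it. A probability-matching prior serves the first purpose, because its credible bounds have nearly their nominal frequentist coverage. We ask whether a distribution with accurate coverage can also explore optimally.

Three separate calculations suggest a conflict. For Gaussian rewards, Honda & Takemura (2014) prove optimality under the priors $\sigma^{-1+\eta}$, $\eta>0$. At the exactly matching prior $\eta=0$, their lower bound against a known competitor exceeds the information constant when that competitor has small variance. Lee et al. (2024) find the same threshold for uniform rewards. For Gamma rewards, Anonymous (2026) proves optimality of information-tempered matching (ITM) priors, which thin the high-shape tail of the second-order matching prior of DiCiccio & Young (2010). For the matching prior itself, that paper obtains a logarithmic lockout bound and combines it with the information bound by taking the larger coefficient. It leaves uniform efficiency and optimality of this prior open.

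Baudry et al. (2023) give sufficient conditions for optimality of general randomized policies. Fan & Glynn (2021) use changes of measure to show that optimized policies have heavy regret tails. Calibrated samplers are the confidence distributions of statistics (Xie & Singh, 2013), and the Gaussian one also gives valid comparisons between arms (Taraldsen, 2026). Coverage in this paper always refers to a fixed sample size. Inference after adaptive sampling, as in Halder et al. (2025), is a different question.

The link between coverage and regret is the probability $U$ that a draw exceeds the true mean. Calibration makes $U$ uniform, so $t$ successive draws from a frozen distribution all fall short with probability

$$\mathbb E(1-U)^t=\frac1{t+1}.\tag{1}$$

These probabilities sum to $\log T+O(1)$ over $t\le T$. A bounded likelihood ratio transfers this order to an optimal arm that is trying to overtake a worse one.

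**Contributions.**

1. *An additive lower bound.* Under the persistence and domination conditions of Theorem 5, the lockout cost adds to the information cost. No parametric model or prior is needed. A two-arm construction shows that persistence cannot be dropped.
2. *A coverage criterion.* Under Assumptions 1 and 2, TS is asymptotically optimal exactly when its sampler overcovers. Any sampler satisfying these assumptions becomes optimal after a change to an arbitrarily small upper tail.
3. *Exact coefficients.* We determine the regret coefficient for the Gaussian reference prior and for Gamma priors $w(k)/\mu$ with $kw(k)$ positive, continuous, bounded, and convergent at infinity. Matching Gamma TS has logarithmic regret but is suboptimal on every instance with a unique best arm. The ITM optimality theorem follows from the case $kw(k)\to0$.
4. *An exponential separation.* For Gaussian rewards, we find the order of the best tradeoff between calibration error and frozen-recovery time. Posteriors from priors flat in the mean are exponentially worse than general samplers.

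## 2 SAMPLERS AND COVERAGE

A model $\mathcal P$ is a set of laws on $\mathbb R$ with finite means $\mu(P)$. Fix $2\le K<\infty$. An instance $(P_1,\dots,P_K)\in\mathcal P^K$ has means $\mu_a$, largest mean $\mu^\star$, and gaps $\Delta_a=\mu^\star-\mu_a$. When some arm is suboptimal, let $\mu^\circ$ be the largest suboptimal mean and put $\Delta=\mu^\star-\mu^\circ$. Each arm's rewards form an iid sequence generated in advance.

A *sampler* consists of an integer $n_0\ge1$ and Markov kernels $\Pi_n(\cdot\mid x_{1:n})$ on $[-\infty,\infty)$ for $n\ge n_0$. Its optimism probability is

$$p_n(b)=\Pi_n\big((b,\infty)\mid X_{1:n}\big).$$

We write $p_{a,n}(b)$ when the rewards come from arm $a$. TS first pulls each arm $n_0$ times. In each later round, it draws independently from each arm's current distribution and selects the largest draw, breaking ties by a fixed rule. Rounds are counted after initialization, and $N_a(t)$ is the sample size of arm $a$ after round $t$.

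The regret is $R_T=\sum_a\Delta_a\mathbb EN_a(T)$. Put

$$K_{\inf}(P,b)=\inf_{Q\in\mathcal P:\,\mu(Q)>b}\mathrm{KL}(P,Q),\qquad K_a=K_{\inf}(P_a,\mu^\star),\qquad C_{\rm BK}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{K_a}.$$

TS is *uniformly efficient* if $R_T=o(T^\beta)$ for every $\beta>0$ on every instance. It is *asymptotically optimal* if, in addition, $R_T/\log T\to C_{\rm BK}$ on every instance.

### 2.1 Miscoverage

Under a reward law $Q$, set

$$U_n=p_n(\mu(Q)),\qquad F_{n,Q}(\alpha)=\mathbb P_Q(U_n\le\alpha),\qquad V_{n,Q}(T)=\sum_{t=1}^T\mathbb E_Q(1-U_n)^t.$$

Thus $F_{n,Q}(\alpha)$ is the probability that the sampler's $(1-\alpha)$-quantile fails to exceed the true mean. The sampler is *calibrated* if $F_{n,Q}(\alpha)=\alpha$ for all $n,Q,\alpha$. It *overcovers* if, for every $n\ge n_0$ and $Q\in\mathcal P$,

$$\frac1{\log T}\int_{1/T}^1\frac{F_{n,Q}(\alpha)}{\alpha}\,\frac{d\alpha}{\alpha}\longrightarrow0.\tag{2}$$

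The integral equals $\mathbb E_Q\min(T,1/U_n)-1$. Also, $\sum_{t=0}^{T-1}(1-u)^t$ lies between $1-e^{-1}$ and $1$ times $\min(T,1/u)$. Hence (2) is equivalent to $V_{n,Q}(T)=o(\log T)$.

The sampler is *persistent* if, for every $P\in\mathcal P$ and $b<\mu(P)$, the product $\prod_{n\ge n_0}p_n(b)$ is positive with positive probability. For a calibrated sampler, each factor is almost surely positive. Persistence then says that the pessimism probabilities $1-p_n(b)$ are summable with positive probability.

### 2.2 Regularity

The following assumptions are not needed for the lower bound in Section 3.

**Assumption 1** (Model regularity). *The model contains no point masses, and each $P\in\mathcal P$ satisfies the following.*

- (M1) *For all sufficiently small $\lambda>0$, the law proportional to $e^{-\lambda x}P(dx)$ exists and belongs to $\mathcal P$.*
- (M2) *There are $P'\in\mathcal P$ and $M<\infty$ with $\mu(P')>\mu(P)$ and $P\le MP'$ as measures.*
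- (M3) *$K_{\inf}(P,b)$ is positive and left-continuous in $b>\mu(P)$.*

**Assumption 2** (Sampler regularity). *The following hold for each $P\in\mathcal P$.*

- (S1) *$F_{n,P}(\alpha)\le C_n\alpha$ for all $n,\alpha$, with finite constants $C_n=e^{o(n)}$ that may depend on $P$.*
- (S2) *For some $c>0$, $p_n(b)\ge c$ whenever $\bar X_n\ge b$.*
- (S3) *$\sum_n\mathbb E_P\{1-p_n(b)\}<\infty$ for $b<\mu(P)$.*
- (S4) *$\sum_n\mathbb P_P\{p_n(b)>e^{-n\kappa}\}<\infty$ for $b>\mu(P)$ and $0<\kappa<K_{\inf}(P,b)$.*

Condition (S1) is validity of the confidence bounds up to a subexponential factor. Condition (S2) centers the sampler, and (S3)–(S4) give concentration. Together, (S1) and (S3) make $\prod_np_n(b)$ almost surely positive for $b<\mu(P)$, so they imply persistence.

## 3 CALIBRATION ADDS TO THE INFORMATION BOUND

The information cost is paid on nearly every run, whereas the lockout cost comes from rare runs with far more than $\log T$ suboptimal selections. The first lemma separates them. Let $D_T$ count suboptimal selections in the first $T$ rounds.

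**Lemma 3** (Addition). *Suppose that TS is uniformly efficient and $C_{\rm BK}<\infty$. With $c_0=1+\sum_{a:\Delta_a>0}1/K_a$,*

$$R_T\ge\{C_{\rm BK}-o(1)\}\log T+\Delta\sum_{t\ge c_0\log T}\mathbb P(D_T\ge t).\tag{3}$$

*Proof.* For a suboptimal arm with $K_a<\infty$, fix $\kappa_a>K_a$ and put $\ell_a=\log T/\kappa_a$. If $K_a=\infty$, put $\ell_a=0$.

We recall why $\mathbb P\{N_a(T)<\ell_a\}\to0$ (Lai & Robbins, 1985; Burnetas & Katehakis, 1996). Replace $P_a$ by a law $Q$ with $\mu(Q)>\mu^\star$ and $\mathrm{KL}(P_a,Q)<\kappa'<\kappa_a$. On the new instance, Markov's inequality and uniform efficiency give the event probability $o(T^{\beta-1})$ for every $\beta>0$. On the original instance, the strong law bounds all likelihood ratios through sample size $\ell_a$ by $T^{\kappa'/\kappa_a}$, with probability tending to one. A change of measure proves the claim.

Now write $N_a=\min(N_a,\ell_a)+(N_a-\ell_a)_+$. The first terms contribute $\{1-o(1)\}\sum_a\Delta_a\ell_a$ to regret. For $T\ge3$,

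$$\sum_{a:\Delta_a>0}(N_a(T)-\ell_a)_+\ge\{D_T-(c_0-1)\log T\}_+\ge\sum_{t\ge c_0\log T}\mathbf 1\{D_T\ge t\}.$$

The last sum does not depend on the $\kappa_a$. Take expectations and let $\kappa_a\downarrow K_a$. □

The next lemma extends the persistent-competitor argument of Anonymous (2026, Lemma 13) to any sampler, number of arms, and sample size. Let arm 1 be the unique optimum, with rewards $X_1,X_2,\dots$. Let $E_{n,t}$ be the event that the $t$-th suboptimal selection occurs while arm 1 has at most $n$ observations. On this event, $D_T\ge t$ for every $T\ge t+n$.

**Lemma 4** (Persistent competitor). *Fix $b$, $n\ge n_0$, and $m\ge0$, and define*

$$\varphi_{n,m}(X_{1:n})=\mathbb E\Big[\mathbf 1\{N_1(m)\le n\}\prod_{s\ge N_2(m)}p_{2,s}(b)^n\ \Big|\ X_{1:n}\Big].$$

*Then, for every $t\ge1$,*

$$\mathbb P(E_{n,t}\mid X_1,X_2,\dots)\ge\varphi_{n,m}(X_{1:n})\{1-p_{1,n}(b)\}^t.\tag{4}$$

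*Proof.* Condition on all rewards and on the first $m$ rounds, with $N_1(m)\le n$. For each $s\ge N_2(m)$, reserve a list of independent draws from arm 2's distribution at size $s$. Use this list in rounds when arm 2 has size $s$ and arms $3,\dots,K$ all draw at most $b$. Reserve another list for arm 1 at size $n$. This construction leaves the law of TS unchanged.

Suppose that the first $n$ entries of every arm-2 list exceed $b$ and the first $t$ entries of the arm-1 list do not. This has conditional probability $\{1-p_{1,n}(b)\}^t\prod_sp_{2,s}(b)^n$.

An arm-2 entry above $b$ results in selecting either arm 1 or arm 2, and the latter closes that list. Hence at most $n-n_0+1\le n$ entries of any arm-2 list are used through the $(n+1)$-th pull of arm 1. Throughout that period, some suboptimal arm draws above $b$ in every round after $m$. Arm 1 must therefore be passed over $t$ times before it can leave size $n$, so $E_{n,t}$ occurs.

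Average over the first $m$ rounds and the other arms' rewards. On $\{N_1(m)\le n\}$, those rounds use no arm-1 reward beyond $X_{1:n}$. □

**Theorem 5** (The price of calibration). *Let the sampler be persistent and TS uniformly efficient. Consider an instance with a unique optimal arm of law $P^\star$ and with $C_{\rm BK}<\infty$. Suppose that $Q\in\mathcal P$ satisfies*

$$Q\le MP^\star\quad\text{for some }M<\infty,\qquad\mu(Q)<\mu^\circ.\tag{5}$$

*For every $n\ge n_0$, there is $\xi_n>0$ such that*

$$R_T\ge\{C_{\rm BK}-o(1)\}\log T+\Delta\,\xi_nM^{-n}V_{n,Q}(T).\tag{6}$$

*In particular, if $U_n$ is uniform under this $Q$ for even one $n$, then $\liminf_TR_T/\log T>C_{\rm BK}$.*

*Proof.* Let arm 2 have mean $\mu^\circ$. Put $b=\mu(Q)$ and $\xi_n=\mathbb E\prod_{s\ge n_0}p_{2,s}(b)^n$, which is positive by persistence. Lemma 4 with $m=0$ and (5) give

$$\mathbb P(D_T\ge t)\ge\xi_n\mathbb E_{P^\star}\{1-p_n(b)\}^t\ge\xi_nM^{-n}\mathbb E_Q(1-U_n)^t,\qquad t\le T-n.$$

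The last expectation decreases to zero, since otherwise regret would be linear. Omitting the terms $t<c_0\log T$ and $t>T-n$ therefore changes $V_{n,Q}(T)$ by $o(\log T)$. Lemma 3 proves (6), and (1) gives the last assertion. □

Condition (5) is available on every Gamma instance with a unique optimum. In mean–shape notation, $P_{b,k}\le(\mu/b)^kP_{\mu,k}$ for $b<\mu$. It is also available in every location–scale family with a positive log-concave density $e^{-f}$, including the Gaussian family. Halving the scale gives a bounded density ratio at any location, because convexity yields

$$f(x)-f(2x+c)\le\tfrac12\{f(-c)-\min f\}.$$

No nuisance parameter is required. For exponential rewards with prior $1/\mu$, the posterior is calibrated, and a Chernoff bound makes it persistent. This case must therefore be excepted from the general optimality statement of Korda et al. (2013).

Persistence is essential: a leading arm that gives way infinitely often can release a frozen one.

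**Proposition 6** (Calibration without persistence). *For two-arm Gaussian bandits with unknown means and variances, there is a calibrated sampler for which TS is asymptotically optimal.*

Appendix C constructs this sampler by moving a nonsummable amount of mass within the lower tail.

## 4 A COVERAGE CRITERION FOR OPTIMALITY

### 4.1 Recovery from validity

One exponential tilt converts a coverage bound into a recovery bound that is summable over sample sizes.

**Lemma 7** (Recovery). *Under Assumptions 1 and 2, for each $P$ and $b<\mu(P)$ there is a summable sequence $(\gamma_n)$ such that*

$$\mathbb E_P\{1-p_n(b)\}^t\le\gamma_n/t,\qquad t\ge1.\tag{7}$$

*Proof.* The tilts in (M1) have means that increase strictly to $\mu(P)$ as $\lambda\downarrow0$. After increasing $b$, we may assume that $b=\mu(Q)$ for such a tilt $Q$. On $\{\bar X_n\le b\}$,

$$\frac{dP^{\otimes n}}{dQ^{\otimes n}}=\big(e^{\lambda\bar X_n}\mathbb E_Pe^{-\lambda X}\big)^n\le e^{-n\mathrm{KL}(Q,P)}.$$

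Condition (S1) gives

$$\mathbb E_Q(1-U_n)^t=\int_0^1t(1-\alpha)^{t-1}F_{n,Q}(\alpha)\,d\alpha\le\frac{C_n}{t+1}.$$

On $\{\bar X_n>b\}$, (S2) gives $t\{1-p_n(b)\}^t\le\{1-p_n(b)\}/c$, since $t(1-c)^{t-1}\le1/c$. Take $\gamma_n=C_ne^{-n\mathrm{KL}(Q,P)}+c^{-1}\mathbb E_P\{1-p_n(b)\}$ and use (S3). □

### 4.2 Sequential upper bounds

Call a round *$b$-low* if every draw is at most $b$, and let $L_T(b)$ count such rounds through $T$. The following lemma is a multi-arm form of the waiting-time argument of Agrawal & Goyal (2013).

**Lemma 8** (Low rounds). *Fix a nonempty set $I$ of arms and sizes $(n_i)_{i\in I}$. Condition on all rewards and any fixed number of initial rounds. The probability that at least $t$ later rounds start at these sizes and are $b$-low is at most $\prod_{i\in I}\{1-p_{i,n_i}(b)\}^t$.*

*Proof.* Consider the later rounds that start at these sizes and in which all arms outside $I$ draw at most $b$. Each is low with conditional probability $\prod_{i\in I}\{1-p_{i,n_i}(b)\}$. If one is not low, an arm in $I$ is selected and the sizes never recur. Thus the first $t$ such rounds must all be low. □

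Sum over $t\le T$ and over sizes, using (7) and independence of the arms' rewards. Under Assumptions 1 and 2,

$$\mathbb EL_T(b)=\begin{cases}O(\log T),&\text{if at least one arm has mean above }b,\\O(1),&\text{if at least two arms have means above }b.\end{cases}\tag{8}$$

**Lemma 9** (High selections). *Assume (M3), (S4), and $\mathbb EL_T(b')=O(\log T)$ for every $b'<\mu^\star$. For $\mu_a<b<\mu^\star$, the expected number of selections of arm $a$ with a draw above $b$ through round $T$ is at most $\{1/K_a+o(1)\}\log T$.*

*Proof.* Fix $b'\in(b,\mu^\star)$, $0<\kappa<K_{\inf}(P_a,b')$, and $\delta\in(0,1/2)$. Call size $s$ exceptional if $p_{a,s}(b')>e^{-s\kappa}$ or $p_{a,s}(b)>\delta$. By (M3) and (S4), the expected number of exceptional sizes is finite. The arm is selected at most once at each size. Exceptional sizes and sizes below $\log T/\kappa$ therefore contribute at most $\log T/\kappa+O(1)$.

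At any other size, a draw exceeds $b'$ with probability at most $1/T$, so these draws contribute at most one. A selection with a draw in $(b,b']$ requires all other draws to be at most $b'$. Its conditional probability is at most $\delta/(1-\delta)$ times that of a $b'$-low round. These selections contribute at most $2\delta\,\mathbb EL_T(b')$.

Divide by $\log T$ and let, in order, $T\to\infty$, $\delta\downarrow0$, $\kappa\uparrow K_{\inf}(P_a,b')$, and $b'\uparrow\mu^\star$. □

**Theorem 10** (Coverage criterion). *Under Assumptions 1 and 2, TS has $R_T=O(\log T)$ on every instance, and $R_T/\log T\to C_{\rm BK}$ on every instance with at least two optimal arms. It is asymptotically optimal if and only if the sampler overcovers.*

*Proof.* We may assume that some arm is suboptimal. Apply Lemma 9 to the arms of mean $\mu^\circ$ with a common threshold $b\in(\mu^\circ,\mu^\star)$. Their remaining selections occur in $b$-low rounds. For each worse arm, use a threshold in $(\mu_a,\mu^\circ)$. Its remaining selections have bounded expectation by (8). Thus

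$$R_T\le\{C_{\rm BK}+o(1)\}\log T+\Delta\,\mathbb EL_T(b),\qquad\mu^\circ<b<\mu^\star.\tag{9}$$

Equations (8), (9), and (3) prove the first sentence.

Suppose that the sampler overcovers, and let $P^\star$ be an optimal law. Since $p_n(b)\ge p_n(\mu^\star)$, Lemmas 7 and 8 give

$$\mathbb EL_T(b)\le\sum_n\min\{V_{n,P^\star}(T),\ \gamma_n(1+\log T)\}=o(\log T)$$

by dominated convergence. Equations (9) and (3) give optimality.

Conversely, suppose that TS is optimal, and fix $Q\in\mathcal P$. By (M2), choose $P^\star$ with larger mean and $Q\le MP^\star$. Give the other $K-1$ arms a tilt of $P^\star$ with mean in $(\mu(Q),\mu(P^\star))$. Theorem 5 applies and forces $V_{n,Q}(T)=o(\log T)$ for every $n$. □

### 4.3 Quantile tempering

For $0<\varepsilon<1$, define

$$\tau_\varepsilon(p)=p\,(1+\ell+\ell^2/2),\qquad\ell=\{\log(\varepsilon/p)\}_+,\qquad\tau_\varepsilon(0)=0.\tag{10}$$

This is an increasing bijection of $[0,1]$ that equals the identity on $[\varepsilon,1]$. The *tempered sampler* has optimism probabilities $\tau_\varepsilon(p_n(b))$. To simulate it, draw a uniform level $u$. If $u<\varepsilon$, multiply it by two further independent uniforms. Return the original sampler's $(1-u)$-quantile.

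**Corollary 11.** *Under Assumptions 1 and 2, TS with the tempered sampler is asymptotically optimal for every $\varepsilon\in(0,1)$. Miscoverage is unchanged at all levels $\alpha\ge\varepsilon$ and is not increased at any level.*

*Proof.* The inequality $\tau_\varepsilon(p)\ge p$ preserves (S1)–(S3). Since $\tau_\varepsilon(e^{-n\kappa})=O(n^2e^{-n\kappa})$, (S4) is also preserved. The new miscoverage is $F_{n,Q}(\tau_\varepsilon^{-1}(\alpha))\le C_n\tau_\varepsilon^{-1}(\alpha)=o(\alpha)$. Apply Theorem 10. □

Tail corrections also appear in Bayes-UCB (Kaufmann et al., 2012) and ExpTS (Jin et al., 2022). Theorem 10 identifies how much correction a regular sampler needs.

## 5 EXACT COEFFICIENTS FOR GAMMA AND GAUSSIAN REWARDS

Take $n_0=2$ and consider two settings.

- **Gamma.** Rewards have unknown mean $\mu$ and shape $k$. The prior is $w(k)\,dk\,d\mu/\mu$, where $w$ is positive and continuous, $\sup_kkw(k)<\infty$, and $kw(k)\to\omega$ as $k\to\infty$.
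- **Gaussian.** Rewards have unknown mean and variance, and the prior is $d\mu\,d\sigma/\sigma$.

With $\psi$ the digamma function, the Gamma matching weight is $k\psi'(k)-1$, for which $\omega=1/2$. Every ITM weight with positive tempering exponent has $\omega=0$, as does every continuous weight comparable to one.

Let $G(a,x)$ be the distribution function of a unit-rate Gamma variable of shape $a$. Define

$$\rho_n(k)=\frac{\Gamma(nk)}{\Gamma(k)^nn^{nk}},\qquad J_n(r)=\int_0^\infty w(k)\rho_n(k)G(nk,nkr)\,dk,\quad 0<r<1.$$

For a reward law of shape $k$ or standard deviation $\sigma$, and a possible sample mean $y<b$, put

$$c_n(y,b)=\begin{cases}\dfrac{2\omega\,\rho_n(k)}{(n-1)J_n(y/b)},&\text{Gamma},\\[2ex]\dfrac{\{\sqrt n\,(b-y)/\sigma\}^{n-1}}{\mathbb E[(\zeta_+)^{n-1}]},&\text{Gaussian},\end{cases}\tag{11}$$

where $\zeta$ is standard normal.

**Proposition 12** (Posterior estimates). *Both settings satisfy Assumptions 1 and 2. Fix a reward law $P$, $n\ge2$, and $b\le\mu(P)$.*

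1. *For $y<b$, the ratio $\alpha^{-1}\mathbb P\{p_n(b)\le\alpha\mid\bar X_n=y\}$ tends to $c_n(y,b)$ as $\alpha\downarrow0$. It is bounded, uniformly in $\alpha$, by a function of $y$ integrable under the law of $\bar X_n$.*
2. *Among histories with mean $y$, $p_n(b)$ is bounded away from zero outside each neighborhood of $(y,\dots,y)$.*
3. *In the Gaussian setting, and in the Gamma setting with $\omega>0$, the posterior of the mean converges weakly to the point mass at $y$ as a nonconstant history tends to $(y,\dots,y)$.*

Appendix A proves these statements. Its Gamma estimates rest on convexity of the log-dispersion statistic and need no local limit theorem.

A competitor's early pessimistic draws can release the optimal arm before a long lockout begins. To account for this, replace the optimal arm by a dummy that always submits the index $y$, and run the other arms as usual. Let $B(y)\in\{0,1,\dots,\infty\}$ be the total number of dummy selections.

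**Theorem 13** (Exact regret coefficient). *In either setting, consider an instance with a unique optimal arm. Let $g_n$ be the density of that arm's sample mean, and evaluate $c_n$ at its parameters. Then*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=C_{\rm BK}+\Delta\Lambda,\qquad\Lambda=\sum_{n=2}^\infty\int_{y<\mu^\circ}\mathbb P\{B(y)\le n-2\}\,c_n(y,\mu^\circ)\,g_n(y)\,dy.\tag{12}$$

*The constant $\Lambda$ is finite. It is positive in the Gaussian setting, and in the Gamma setting it is positive exactly when $\omega>0$. If the best arms tie, the limit is $C_{\rm BK}$.*

*Proof sketch.* A lockout of length $t$ at size $n$ comes from $n$ nearly equal rewards. Their common value $y$ has intensity $c_n(y,\mu^\circ)g_n(y)/t$. On such a history, the optimal arm initially behaves like the dummy, so it escapes early when the dummy would be selected more than $n-2$ times. Equations (3) and (9) convert the remaining tail into matching regret bounds. Appendix B gives the full proof. □

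The two logarithmic costs of matching Gamma TS therefore add. Within the stated class, optimality holds exactly when $kw(k)\to0$, however slowly. Corollary 11 gives another remedy, which keeps every upper credible bound of the matching posterior up to level $1-\varepsilon$.

## 6 THE CALIBRATION–RECOVERY FRONTIER

We now quantify approximate calibration in the Gaussian model. Call a sampler *$\varepsilon$-calibrated at $n$* if $|F_{n,Q}(\alpha)-\alpha|\le\varepsilon$ for all Gaussian $Q$ and all $\alpha$. Its *frozen-recovery time* is $\mathbb E_P[1/p_n(b)]$, the mean number of draws needed to exceed $b$ without new data.

**Theorem 14** (Exponential separation). *Fix $n\ge2$, $P=\mathcal N(\mu^\star,\sigma_\star^2)$, and $b<\mu^\star$. For $0<\varepsilon\le1/20$, the infimum of the frozen-recovery time over samplers that are $\varepsilon$-calibrated at $n$ is*

1. *of order $\log(1/\varepsilon)$ among all samplers;*
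2. *of order $1/\varepsilon$ among posteriors from priors $d\mu\,W(d\theta)$, where $\theta=\log\sigma$ and $W$ is any measure giving a proper posterior after $n$ observations.*

*The implied constants depend only on $n,P,b$.*

*Proof.* For part 1, take a Gaussian law $Q\le MP$ of mean $b$. Then

$$\mathbb E_P\frac1{p_n(b)}\ge M^{-n}\Big(1+\int_\varepsilon^1\frac{\alpha-\varepsilon}{\alpha^2}\,d\alpha\Big)\ge M^{-n}\log\frac1\varepsilon.$$

The tempered reference posterior is $\varepsilon$-calibrated. Its recovery time is at most $\int_0^1du/\tau_\varepsilon(u)=\log(1/\varepsilon)+\pi/2$.

For part 2, put $\nu=n-1$ and $S=\sum_i(X_i-\bar X_n)^2$. First take $W(d\theta)=e^{\eta\theta}d\theta$ with $0<\eta\le1/2$. The pivot $\sqrt n(\mu-\bar X_n)/\sqrt S$ has sampling density proportional to $(1+z^2)^{-(\nu+1)/2}$ and posterior density proportional to $(1+z^2)^{-(\nu-\eta+1)/2}$. Differentiating in $\eta$ shows that their $L^1$ distance, and hence the calibration error, is at most $C\eta$. The recovery time is at most

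$$C\int_{\mathbb R}(1+|z|)^{\nu-\eta}(1+|z|)^{-\nu-1}dz=2C/\eta.$$

Taking $\eta$ proportional to $\varepsilon$ proves the upper bound. The lower bound has three steps.

*Step 1: recovery and prior mass.* Let $Z(s)=\int e^{-\nu\theta}\exp(-se^{-2\theta}/2)\,W(d\theta)$. On $\{\bar X_n\le b-1\}$, the Gaussian tail bound gives $p_n(b)\le Z(S+n)/Z(S)\le Z(n)/Z(S)$. Also, $\mathbb E_PZ(S)=\int(e^{2\theta}+\sigma_\star^2)^{-\nu/2}W(d\theta)$. Independence of $S$ and $\bar X_n$ yields

$$\mathbb E_P\frac1{p_n(b)}\ge\frac c{Z(n)}\int\min(1,e^{-\nu\theta})\,W(d\theta).\tag{13}$$

We may assume that this integral is finite. Then $W((-\infty,x))<\infty$ for every $x$.

*Step 2: small drift and nondegenerate steps.* Generate data at $\theta$ and draw $\theta'$ from the posterior. This transition is reversible with respect to $W$; it is the chain used by Eaton (1992) to study admissibility. Denote its symmetric joint measure by $\mathsf C(d\theta,d\theta')$. The variable $\theta'$ is independent of $\bar X_n$. For independent standard normals $\zeta,\zeta'$,

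$$\mathbb E_\theta[2\min(U_n,1-U_n)]=\mathbb P_\theta(e^{\theta'}|\zeta'|>e^\theta|\zeta|)=\tfrac12+\mathbb E_\theta\Psi(\theta'-\theta),$$

where $\Psi(x)=\frac2\pi\arctan(e^x)-\frac12$ is odd and increasing. Approximate calibration therefore gives

$$|\mathbb E_\theta\Psi(\theta'-\theta)|\le2\varepsilon\quad\text{for every }\theta.\tag{14}$$

Put $r_\theta=\mathbb P_\theta(|\theta'-\theta|>1/2)$. The density of $S$ at $\theta-1$ is at most $e^\nu$ times its density at $\theta$. Applying (14) at $\theta-1$ and using $|\Psi|\le1/2$ gives $2\varepsilon\ge\Psi(1/2)-e^\nu r_\theta$. Since $\Psi(1/2)>.15$, we obtain $r_\theta\ge e^{-\nu}/20$.

*Step 3: flow across a level.* Integrate (14) over $\theta<x$. Pairs with both coordinates below $x$ cancel by symmetry, leaving

$$\iint_{\theta<x\le\theta'}\Psi(\theta'-\theta)\,\mathsf C(d\theta,d\theta')\le2\varepsilon\,W((-\infty,x)).$$

For an integer $j$, integrate over $x\in[j-1,j+2]$. A pair with $\theta'>\theta+1/2$ and a coordinate in $[j,j+1)$ contributes at least $\Psi(1/2)/2$. By symmetry and Step 2, such pairs have mass at least $e^{-\nu}W([j,j+1))/40$. Hence

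$$W([j,j+1))\le C\varepsilon\,W((-\infty,j+2)).$$

Let $z_j$ be the supremum of $e^{-\nu\theta}\exp(-ne^{-2\theta}/2)$ on $[j,j+1)$. These numbers are summable and satisfy $z_j\le e^{-\nu j}$. Thus

$$Z(n)\le C\varepsilon\int\sum_{j>\theta-2}z_j\,W(d\theta)\le C'\varepsilon\int\min(1,e^{-\nu\theta})\,W(d\theta).$$

Substitution in (13) completes the proof. □

Power tempering, the Gaussian counterpart of ITM, thus attains the best order among priors flat in the mean. Tempering the quantiles is exponentially better.

## 7 CONCLUSION

For regular models and samplers, asymptotic optimality of TS is decided by the far-tail miscoverage ratio at fixed sample sizes. This ratio has a positive limit for the Gaussian reference prior and the Gamma matching prior. Both consequently pay a second logarithmic term whenever the best arm is unique. An arbitrarily small change to the extreme upper quantiles removes that term. We do not determine whether a calibrated, nonpersistent sampler can be optimal for more than two arms, or whether Theorem 14 extends to priors that are not flat in the mean.

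## A PROOF OF THE POSTERIOR ESTIMATES

Tilting changes only the mean in both models, so (M1) holds. The density comparisons following Theorem 5 give (M2).

For Gamma rewards, write

$$H=\log\bar X_n-\frac1n\sum_i\log X_i,\qquad r=\frac{\bar X_n}b,\qquad d=\frac{n-1}2,\qquad\mathcal I(r)=r-1-\log r.$$

The statistic $H$ is independent of $\bar X_n$. Integrating out $\mu$, as in Anonymous (2026, Theorem 2), gives

$$p_n(b)=\frac1{Z_n(H)}\int_0^\infty w(k)\rho_n(k)e^{-nkH}G(nk,nkr)\,dk,\qquad Z_n(u)=\int_0^\infty w(k)\rho_n(k)e^{-nku}dk.\tag{15}$$

A Gamma median lies below its mean, so (S2) holds with $c=1/2$. For $r\le1$, the bound $G(a,x)\ge x^ae^{-x}/\Gamma(a+1)$, Stirling's formula, and Chernoff's inequality give

$$c(1+a)^{-1/2}e^{-a\mathcal I(r)}\le G(a,ar)\le e^{-a\mathcal I(r)}.\tag{16}$$

For $r\ge1$, Chernoff's inequality gives $1-G(a,ar)\le e^{-a\mathcal I(r)}$.

### A.1 The posterior normalizer

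Write $\log x_i=\ell+z_i$ with $\sum_iz_i=0$. Then $H=\log(n^{-1}\sum_ie^{z_i})$ is convex in $z$, has bounded sublevel sets, and equals $|z|^2/(2n)+O(|z|^3)$ near zero. Let $v_n(u)$ be $\sqrt n$ times the $(n-1)$-dimensional volume of $\{H\le u\}$. Integrating $\ell$ out of the sample density shows that, under shape $k$,

$$\mathbb P(H\in du)=\rho_n(k)e^{-nku}\,dv_n(u).\tag{17}$$

Convexity makes $v_n(u)/u^{n-1}$ nonincreasing. Thus $v_n$ is locally Lipschitz on $(0,\infty)$, with $v_n'(u)\le(n-1)v_n(u)/u$. For fixed $n$, the quadratic expansion and Stirling's formula give

$$v_n(u)\sim\frac{\sqrt n\,(2\pi nu)^d}{\Gamma(d+1)}\quad(u\downarrow0),\qquad\rho_n(k)\sim\frac1{\sqrt n}\Big(\frac k{2\pi}\Big)^d\quad(k\to\infty).\tag{18}$$

By Gauss' multiplication formula, $(\log\rho_n)'(k)=\sum_{j=1}^{n-1}\{\psi(k+j/n)-\psi(k)\}$. The function $\psi$ is increasing and concave, with $\psi(k+1)-\psi(k)=1/k$. Hence

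$$d/k\le(\log\rho_n)'(k)\le(n-1)/k.\tag{19}$$

Put $x=nku$ and $\phi(u,k)=v_n(u)\rho_n(k)e^{-x}$. We have

$$\phi\le1,\qquad\phi\le2^{n-1}e^{-x/2},\qquad\phi\le e\sqrt x\quad\text{if }x\le1.\tag{20}$$

The first bound follows from (17), since $\phi\le\mathbb P(H\le u)$. The second is the first bound at $u/2$, combined with $v_n(u)\le2^{n-1}v_n(u/2)$. The third is the first bound at shape $1/(nu)$, combined with (19) and $d\ge1/2$.

Now $Z_n(u)v_n(u)=\int_0^\infty kw(k)\phi(u,k)\,dx/x$. Split this integral at $x=1$ and $x=2n$ and use (20). For its limit at zero, use (18) and dominated convergence. The results are

$$Z_n(u)v_n(u)\le4n\sup_kkw(k),\qquad\lim_{u\downarrow0}Z_n(u)v_n(u)=\omega\int_0^\infty\frac{x^{d-1}e^{-x}}{\Gamma(d+1)}dx=\frac\omega d.\tag{21}$$

In particular, the posterior is proper whenever $n\ge2$ and $H>0$.

### A.2 Validity up to a polynomial factor

Fix the true shape $k_0$. Constants in this subsection depend only on $k_0$ and $w$. For $r<1$, restrict the numerator in (15) to

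$$k_0(1-1/n)\le k\le k_0\{1-1/(2n)\}.$$

On this interval, $w$ is bounded below, and (19) gives $\rho_n(k)\ge\rho_n(k_0)/e$. Equations (16) and (21) yield

$$p_n(b)\ge cn^{-5/2}\,\phi(H,k_0)\,e^{k_0H/2}\,e^{-(n-1/2)k_0\mathcal I(r)}.\tag{22}$$

For $z>0$, consider the event $\phi(H,k_0)e^{k_0H/2}\le z$. On $\{H\le1/n\}$, it implies $\rho_n(k_0)v_n(H)\le e^{k_0}z$, which has probability at most $e^{k_0}z$ by (17). On $u>1/n$, the density of $H$ is at most $n^2\phi(u,k_0)$. The remaining probability is therefore at most $n^2z\int_0^\infty e^{-k_0u/2}du$. Combining these bounds with (22) gives

$$\mathbb P\{p_n(b)\le\alpha\mid r\}\le Cn^{9/2}\alpha\,e^{(n-1/2)k_0\mathcal I(r)},\qquad r<1.\tag{23}$$

If the true mean is $b$, then $Y=G(nk_0,nk_0r)$ is uniform. By (16),

$$\mathbb E\big[e^{(n-1/2)k_0\mathcal I(r)};\,r<1\big]\le\mathbb EY^{-1+1/(2n)}=2n.$$

Together with $p_n(b)\ge1/2$ for $r\ge1$, this proves (S1) with $C_n=O(n^{11/2})$. Raising the true mean above $b$ only decreases the density of $\bar X_n$ on $(0,b)$. Thus (23) also supplies the integrable bound in part 1 of the proposition.

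### A.3 Concentration

Let $\beta(k)=k\log k-k-\log\Gamma(k)$ and $\chi(a)=\Gamma(a)e^aa^{-a}$, so that $\rho_n(k)=e^{n\beta(k)}\chi(nk)$. The derivative $h(k)=\beta'(k)=\log k-\psi(k)$ decreases from infinity to zero. Hence $\Phi(u)=\max_k\{\beta(k)-ku\}$ is continuous and strictly decreasing on $(0,\infty)$. In this notation, the projection formula of Anonymous (2026, Theorem 3) states

$$K_{\inf}(P_{\mu,k},b)=\Phi(h(k))-\Phi\big(h(k)+\mathcal I(\mu/b)\big),\qquad b>\mu.\tag{24}$$

The right side is continuous in $b$, so strict and weak mean constraints give the same infimum. This proves (M3).

Since $\chi$ is decreasing, $Z_n(u)\le e^{(n-2)\Phi(u)}Z_2(u)$. Integrating near the maximizer and using $\chi(a)\sim\sqrt{2\pi/a}$ gives the matching exponential lower bound. Thus $n^{-1}\log Z_n\to\Phi$, locally uniformly by monotonicity in $u$.

By (15) and the Chernoff bounds, the posterior mass on the side of $b$ opposite to $\bar X_n$ is at most

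$$Z_n(H+\mathcal I(r))/Z_n(H).\tag{25}$$

Both $X$ and $\log X$ have finite moment generating functions near zero. Therefore $(\bar X_n,H)$ lies outside any fixed neighborhood of $(\mu,h(k))$ with exponentially small probability. Equations (24) and (25) give (S4). Since $\Phi$ is strictly decreasing, (25) also gives (S3).

### A.4 Limits at a fixed sample size

The shape posterior in (15) decreases stochastically as $H$ increases. Its mass on $(0,1]$ is therefore bounded below on $\{H\ge\delta\}$. Together with (16) and (S2), this proves part 2.

For fixed $r<1$, the numerator in (15) tends to $J_n(r)$ as $H\downarrow0$, and $0<J_n(r)\le Z_n(\mathcal I(r))<\infty$. By (21), $v_n(H)/p_n(b)\to\omega/\{dJ_n(r)\}$. By (17), the density of $v_n(H)$ tends to $\rho_n(k_0)$ at zero. These limits and part 2 prove part 1, including the case $\omega=0$.

If $\omega>0$, then $Z_n(H)\to\infty$ as $H\downarrow0$. Applying (25) at thresholds on both sides of $y$ proves part 3.

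### A.5 Gaussian rewards

Let $S=\sum_i(X_i-\bar X_n)^2$. The posterior mean draw is $\bar X_n+\sqrt{S/\{n(n-1)\}}\,t_{n-1}$, where $t_{n-1}$ has Student's law. Student's pivot gives calibration, and the formula gives (S2) and parts 2 and 3. Averaging the Gaussian tail bound over the posterior variance bounds the mass beyond $b$, away from $\bar X_n$, by

$$\{1+n(b-\bar X_n)^2/S\}^{-(n-1)/2}.$$

The pair $(\bar X_n,S/n)$ concentrates exponentially, and $K_{\inf}=\frac12\log\{1+(b-\mu)^2/\sigma^2\}$ for $b>\mu$. This proves (M3), (S3), and (S4).

For $y<b$ and $\alpha<1/2$, let $q_\alpha$ be the upper $\alpha$-quantile of $t_{n-1}$. Given $\bar X_n=y$, the event $p_n(b)\le\alpha$ is

$$S\le n(n-1)(b-y)^2/q_\alpha^2.$$

The probability $\mathbb P(S/\sigma^2\le s)$ is bounded by a constant multiple of $s^{(n-1)/2}$ and is asymptotic to it at zero. Also, $q_\alpha^{-(n-1)}$ is asymptotic to a constant multiple of $\alpha$. The ratio in part 1 is therefore bounded by $C\{1+(b-y)^{n-1}\}$ and tends to a constant, depending only on $n$, times $\{\sqrt n(b-y)/\sigma\}^{n-1}$. At $b=\mu$, calibration makes the integral of this limit equal to one. This identifies the constant in (11). □

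## B PROOF OF THE EXACT COEFFICIENT

Theorem 10 covers tied optima. In the Gamma setting with $\omega=0$, Proposition 12 at $b=\mu(P)$ and (S2) give $F_{n,P}(\alpha)=o(\alpha)$. Theorem 10 then proves (12) with $\Lambda=0$.

In the remaining cases, let arm 1 be optimal and let arm 2 have mean $\mu^\circ$.

*Step 1: a weighted limit.* Let $\varphi(x_{1:n})$ be bounded and tend to $\bar\varphi(y)$ as $x_{1:n}\to(y,\dots,y)$ through histories with $x_1\ne x_2$. For $b<\mu^\star$,

$$t\,\mathbb E\big[\{1-p_{1,n}(b)\}^t\varphi(X_{1:n})\big]\longrightarrow\int_{y<b}\bar\varphi(y)c_n(y,b)g_n(y)\,dy.\tag{26}$$

Indeed, for $y<b$, part 1 of Proposition 12 gives

$$t\,\mathbb E\big[\{1-p_{1,n}(b)\}^t\mid\bar X_n=y\big]=\int_0^1t^2(1-\alpha)^{t-1}\mathbb P\{p_{1,n}(b)\le\alpha\mid\bar X_n=y\}\,d\alpha\longrightarrow c_n(y,b),$$

with an integrable bound in $y$. By part 2, histories outside any neighborhood of $(y,\dots,y)$ contribute exponentially little to this conditional expectation. Means $y\ge b$ contribute at most $t2^{-t}$. Dominated convergence proves (26).

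Define $\Lambda(b)$ by replacing $\mu^\circ$ with $b$ in (12), keeping the law of $B(y)$ fixed. Equation (26) with $\varphi=1$ and Lemma 7 give $\Lambda(b)\le\sum_n\gamma_n<\infty$ for $b<\mu^\star$. The function $c_n(y,b)$ is continuous and increasing in $b>y$. Dominated convergence therefore makes $\Lambda(b)$ continuous at $\mu^\circ$.

*Step 2: comparison with the dummy.* Let $B_m(y)$ count dummy selections in the first $m$ rounds. Condition on the suboptimal arms' rewards, and fix an action sequence of length $m$ with at most $n-2$ selections of arm 1. Its probability is a finite product of selection probabilities.

As $x_{1:n}\to(y,\dots,y)$, arm 1's posteriors at sizes $2,\dots,n$ converge to the point mass at $y$. The other arms' posteriors have no atoms, so every factor converges to its value in the dummy system. Bounded convergence gives

$$\mathbb P\{N_1(m)\le n\mid x_{1:n}\}\longrightarrow\mathbb P\{B_m(y)\le n-2\},\tag{27}$$

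$$\varphi_{n,m}(x_{1:n})\longrightarrow\bar\varphi_{n,m}(y):=\mathbb E\Big[\mathbf 1\{B_m(y)\le n-2\}\prod_{s\ge N_2(m)}p_{2,s}(b)^n\Big],\tag{28}$$

where the last expectation refers to the dummy system.

In that system, $N_2(m)\to\infty$ almost surely. To see this, condition on the rewards. By (S4), there is almost surely a finite $z>y$ with $p_{a,s}(z)\le1/2$ for every suboptimal $a$ and every $s$. At size $s$, arm 2 is then selected with probability at least $2^{-K}p_{2,s}(z)>0$ in each round.

For $b<\mu^\circ$, (S3) now makes the product in (28) tend to one. Hence

$$\bar\varphi_{n,m}(y)\longrightarrow\mathbb P\{B(y)\le n-2\}\qquad(m\to\infty).\tag{29}$$

*Step 3: the upper bound.* Fix $b\in(\mu^\circ,\mu^\star)$. Let $L^{(n)}$ count all $b$-low rounds that start with arm 1 at size $n$. For $t>m$, Lemma 8 gives

$$\mathbb P(L^{(n)}\ge t)\le\mathbb E\big[\mathbb P\{N_1(m)\le n\mid X_{1:n}\}\{1-p_{1,n}(b)\}^{t-m}\big].\tag{30}$$

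Apply (26) and (27), and then let $m\to\infty$. This bounds $\limsup_tt\,\mathbb P(L^{(n)}\ge t)$ by the $n$-th term of $\Lambda(b)$. Lemmas 7 and 8 also give $t\,\mathbb P(L^{(n)}\ge t)\le\gamma_n$. Consequently,

$$\limsup_T\frac{\mathbb EL_T(b)}{\log T}\le\limsup_T\frac1{\log T}\sum_n\sum_{t\le T}\mathbb P(L^{(n)}\ge t)\le\Lambda(b).$$

Use (9) and let $b\downarrow\mu^\circ$.

*Step 4: the lower bound.* Fix $b<\mu^\circ$, $\delta>0$, and integers $m$ and $\bar n\ge2$. The events

$$A_n=\Big\{\max_{i\le n}|X_i-X_1|\le\delta<|X_{n+1}-X_1|\Big\}$$

are disjoint. For $t\le T-\bar n$, Lemma 4 gives

$$\mathbb P(D_T\ge t)\ge\sum_{n=2}^{\bar n}\mathbb E\big[\mathbb P(A_n\mid X_{1:n})\,\varphi_{n,m}(X_{1:n})\{1-p_{1,n}(b)\}^t\big].$$

By (26) and (28), $t$ times the right side converges to

$$\sum_{n=2}^{\bar n}\int_{y<b}\mathbb P(|X_1-y|>\delta)\,\bar\varphi_{n,m}(y)\,c_n(y,b)g_n(y)\,dy.$$

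TS is uniformly efficient by Theorem 10. Lemma 3 therefore bounds $\liminf_TR_T/\log T$ below by $C_{\rm BK}$ plus $\Delta$ times this sum. Let $\delta\downarrow0$ and $m\to\infty$, using (29). Then let $\bar n\to\infty$ and $b\uparrow\mu^\circ$. This proves (12).

*Step 5: positivity.* Use the reserved lists of Lemma 4 in the dummy system, with threshold $y<\mu^\circ$. If the first entry of every arm-2 list exceeds $y$, the dummy is never selected. Thus

$$\mathbb P\{B(y)=0\}\ge\mathbb E\prod_{s\ge2}p_{2,s}(y)>0.$$

Since $c_2$ and $g_2$ are positive, $\Lambda>0$. □

## C A CALIBRATED OPTIMAL SAMPLER FOR TWO ARMS

We prove Proposition 6. Let $q_n(b)=1-p_n(b)$ be the distribution function of the Gaussian reference posterior. For $n\ge2$, put $\delta_n=1/(4n\log n)$ and $I_n=\mathbf 1\{X_{n-1}<X_n\}$. Define

$$q_n'(b)=\begin{cases}\{q_n(b)+\delta_nI_n\}/2,&q_n(b)<\delta_n,\\q_n(b),&q_n(b)\ge\delta_n.\end{cases}$$

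This is a distribution function on $[-\infty,\infty)$ with mass $\delta_nI_n/2$ at $-\infty$. By exchangeability, $I_n$ is a fair bit independent of the uniform variable $q_n(\mu)$. Hence $q_n'(\mu)$ is uniform, and the new sampler is calibrated. Optimism probabilities below $1/2$ are unchanged, so (S4) still holds.

Let $\mu_1>\mu_2$, fix $b<\mu_1$, and define $L^{(n)}$ as in Appendix B for the new sampler. Since $q_n'\le\max(q_n,\delta_n)$, Lemma 8 and the bound (7) for the reference posterior give

$$\mathbb P(L^{(n)}\ge t)\le\gamma_n/t+\delta_n^t.\tag{31}$$

In the first round at each size $s$ of arm 2, that arm draws $-\infty$ and arm 1 draws a finite value with conditional probability at least $\delta_sI_{2,s}/4$. Arm 1 is then selected. The even-indexed bits $I_{2,s}$ are independent, so $\sum_s\delta_sI_{2,s}=\infty$ almost surely.

On $\{N_1(m)\le n\}$, arm 2 passes through every size from $2$ to $m-n$, and at most $n$ of these opportunities succeed. Comparison with independent Bernoulli variables, conditional on arm 2's rewards, shows that

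$$\sup_{x_{1:n}}\mathbb P\{N_1(m)\le n\mid x_{1:n}\}\longrightarrow0\qquad(m\to\infty).$$

Inequality (30) holds for any sampler. It now gives $\mathbb P(L^{(n)}\ge t)=o(1/t)$ for each fixed $n$.

Only sizes $n\le T+1$ start a round through time $T$. For each fixed $\bar n$, (31) therefore yields

$$\mathbb EL_T(b)\le o(\log T)+(1+\log T)\sum_{n>\bar n}\gamma_n+2\sum_{n=2}^{T+1}\delta_n.$$

The last sum is $O(\log\log T)$. Letting $\bar n\to\infty$ gives $\mathbb EL_T(b)=o(\log T)$ for every $b<\mu_1$.

Lemma 9, with any $b\in(\mu_2,\mu_1)$, now gives $R_T\le\{C_{\rm BK}+o(1)\}\log T$. Regret is zero when the means tie, so TS is uniformly efficient. Lemma 3 supplies the matching lower bound. □
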